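# From Critical Slowing Down to Rare Excursions: A Nonlinear Small-Noise Theory of the Functional Connectivity of Finite Neural Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Fasoli, Cattani and Panzeri calculated the correlations of a linearized firing-rate network at its local bifurcations of codimension one. We study the nonlinear network, with any fixed size and connectivity and with nondegenerate noise of vanishing amplitude. We consider the stationary law, possibly conditioned on a neighborhood of an attractor, and long recordings near an invariant set. When the activity concentrates at an equilibrium, every limit of the normalized covariance is the sum of two terms: a solution of a Lyapunov equation, and the second moment of an invariant measure that describes rare excursions.

For activity confined near the equilibrium, this proves the critical correlations of the linear theory without nondegeneracy conditions on the nonlinear terms. At a homoclinic loop to a saddle, the correlations are instead those of the loop. At a saddle-node homoclinic bifurcation we obtain the covariance asymptotically, uniformly in the noise intensity $D$ and the distance $\varepsilon$ from the bifurcation. In a two-population network at this bifurcation, the predicted perfect correlation between the populations holds only beyond a sharp threshold $\varepsilon\sim\left(\frac D4\log\frac1D\right)^{2/3}$. It fails at the bifurcation itself.

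## Author Summary

Correlations between neurons are usually calculated from small fluctuations around a resting state. A nonlinear circuit can also make large excursions away from rest. These may occupy a vanishing fraction of the time and still carry almost all the variance. For weak noise, we derive a formula that accounts for both contributions. Near the onset of slow oscillations, we locate the stimulus at which the excursions take over.

## 1 Introduction

The correlations of a neural circuit depend on its dynamical state as well as on its wiring. Ginzburg and Sompolinsky [2] showed that in large networks they grow near bifurcations. Fasoli, Cattani and Panzeri [1] developed a theory for small circuits made of homogeneous, fully connected populations. They found that strong stimuli decorrelate neurons driven by independent noise (*local chaos*), while local bifurcations produce large, correlated fluctuations (*critical slowing down*). In their two-population network, the correlation tends to $1$ for all pairs at a saddle-node bifurcation, and within each population at an Andronov-Hopf bifurcation. At a branching point it tends to $1/(1-N_I)$ among the $N_I$ inhibitory neurons.

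These results concern the linearized equations. In effect, the noise is sent to zero before the bifurcation is approached. Global bifurcations are left in [1] to numerical study.

Kuehn [3] derived covariance scaling laws on the approach to local bifurcations of codimension up to two. The recent theory of Masuda [4] allows arbitrary networks, and again linearizes about a stable equilibrium. Nonlinear results are available for sample paths and scaling limits near bifurcations [5, 6], for passage times through degenerate equilibria [7], and for transitions in heteroclinic networks [8]. The concentration of stationary laws is also well understood [9–11]. However, convergence of a law to a point mass does not determine its correlations, which are ratios of vanishing moments.

In this work we calculate these ratios for the nonlinear network, with nondegenerate vanishing noise and for the stationary laws and recordings defined in SubSec. (2.2). Theorem 1 describes their possible limits. Theorem 2 applies it to local bifurcations, including degenerate ones, and Theorem 3 to homoclinic loops.

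Our main result, Theorem 4, gives the covariance near a saddle-node homoclinic bifurcation with no restriction on the relative sizes of the noise and the unfolding parameter. It yields a necessary and sufficient condition for the saddle-node conclusion of [1] to hold there. The passage time in this theorem is known from the scalar normal form [12, 13], and the form of the excursion term is suggested by Campbell's formula for shot noise. To our knowledge, the general decomposition, the uniform covariance formula and the threshold are new.

Sec. (2) introduces the model, Sec. (3) presents the results, and Sec. (4) discusses their scope. The longer proofs are in the Supplementary Materials.

## 2 Materials and Methods

### 2.1 The Firing-Rate Network Model

The membrane potentials $V\in\mathbb R^N$ obey
$$dV=f(V)\,dt+\sigma\,d\mathscr B,\qquad f_i(x)=-\frac{x_i}{\tau_i}+\frac1{M_i}\sum_jJ_{ij}\mathscr A_j(x_j)+I_i,\tag{1}$$
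with $\tau_i,M_i>0$, constant stimuli $I_i$, and the activation functions of [1]:
$$\mathscr A_j(x)=\frac{\nu_j^{\max}}2\left[1+\frac{\Lambda_j(x-V_j^T)}{\sqrt{4+\Lambda_j^2(x-V_j^T)^2}}\right].$$
The weights $J_{ij}$ are arbitrary. The Brownian motion $\mathscr B$ has covariance $Qt$, where $Q$ is fixed and positive definite. The generator is $L=f\cdot\nabla+\frac{\sigma^2}2\sum Q_{ij}\partial_i\partial_j$. Since the drift is dissipative and the noise is nondegenerate, there is a unique stationary law $\pi$, with a smooth positive density.

The *two-population network* is the special case studied in [1]. It has homogeneous, fully connected populations $E$ and $I$, with $J_{EE},J_{IE}>0$, $J_{EI}<0$ and $J_{II}\le0$.

We consider sequences of networks whose parameters converge, so that $f_n\to f$, while $\sigma_n\to0$. We write $\Phi_t$ for the flow of $f$. At an equilibrium $\mu$ of $f$, the Jacobian matrix is $\mathcal J$. The space $E_0$ is spanned by the real and imaginary parts of the eigenvectors of $\mathcal J$ whose eigenvalues have zero real part. Generalized eigenvectors are not included.

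### 2.2 Measures of Functional Connectivity

For a law $\nu_n$ of $V$, let $m_n$ be the mean, $\Sigma_n$ the covariance matrix, and $s_n^2=\operatorname{tr}\Sigma_n$. The functional connectivity is $C_{ij}=\Sigma_{ij}/\sqrt{\Sigma_{ii}\Sigma_{jj}}$.

In a multistable network one must specify which activity is measured. Let $K$ be a compact invariant set of $f$. We call $(\nu_n)$ a *state near $K$* in either of the following cases.

**(S) Stationary states.** The set $K$ is asymptotically stable and $\nu_n=\pi_n(\cdot\mid U)$, where $U$ is a bounded open neighborhood of $K$ with closure in its basin. If the basin is $\mathbb R^N$, we also allow $U=\mathbb R^N$. In particular, $(\pi_n)$ is always a state near the global attractor.

**(R) Long recordings.** The network is observed until a stopping time $t_n$ with $0<\mathbb Et_n<\infty$, and
$$\nu_n(A)=\frac1{\mathbb Et_n}\,\mathbb E\int_0^{t_n}\mathbf 1_A(V(t))\,dt .$$
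The observed paths lie in sets $U_n$ such that $\sup_{U_n}\operatorname{dist}(\cdot,K)\to0$ and
$$(\operatorname{diam}U_n)^2=o\left(s_n^2\,\mathbb Et_n\right).\tag{2}$$

Recordings cover critical equilibria that are not attracting, such as saddle-nodes and subcritical Andronov-Hopf points. For the natural protocol, Eq. (2) holds automatically.

**Lemma 1.** *Suppose that $\mathcal J$ has no eigenvalue with positive real part. Let $x_n\to\mu$, $r_n\to0$ and $\sigma_n+|f_n(x_n)|=o(r_n)$. Start the network at $x_n$ and stop it when $|V-x_n|=r_n$. These recordings form a state near $\{\mu\}$.*

The proof is in Sec. (S3).

## 3 Results

We begin with the general form of the covariance, proved in Sec. (S2).

**Theorem 1.** *Let $(\nu_n)$ be a state near $K$. Every subsequence has a further subsequence along which one of the following holds.*

*(a) $\Sigma_n$ tends to the nonzero covariance matrix of a $\Phi_t$-invariant probability measure on $K$.*

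*(b) $s_n\to0$, $m_n$ tends to an equilibrium $\mu\in K$, $\sigma_n^2/s_n^2\to\kappa<\infty$, and*
$$\frac{\Sigma_n}{s_n^2}\to\Gamma+\int(x-\mu)(x-\mu)^T\,d\eta,\qquad \mathcal J\Gamma+\Gamma\mathcal J^T+\kappa Q=0.\tag{3}$$
*Here $\Gamma$ is positive semidefinite, and $\eta$ is a $\Phi_t$-invariant measure on $K\setminus\{\mu\}$ with $\int|x-\mu|^2d\eta\le1$. If $\mathcal J$ has an eigenvalue with nonnegative real part, then*
$$\kappa=0,\qquad e^{t\mathcal J}\Gamma e^{t\mathcal J^T}=\Gamma\quad(t\in\mathbb R),\qquad\operatorname{range}\Gamma\subset E_0.\tag{4}$$
*Whenever $\kappa=0$, the network started from $\nu_n$ satisfies, for each $t\geq0$,*
$$\frac{\operatorname{Cov}(V(t),V(0))}{s_n^2}\to e^{t\mathcal J}\Gamma+\int(\Phi_tx-\mu)(x-\mu)^T\,d\eta.\tag{5}$$

Alternative (a) is classical [9, 10]. In (b), $\Gamma$ and $\eta$ play the roles of the Gaussian part and the Lévy measure in the Lévy–Khintchine formula. The linear theory corresponds to $\eta=0$ and $\kappa>0$.

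### 3.1 Local Chaos

The decorrelation by strong stimuli found in [1] does not require linearization.

**Proposition 1.** *Fix all the parameters except $\sigma$ and the stimuli, and let $I_*=\min_i|I_i|\to\infty$. Under $\pi$, uniformly in $0<\sigma\le1$,*
$$\frac{\Sigma_{ij}}{\sigma^2}=\frac{\tau_i\tau_j}{\tau_i+\tau_j}\,Q_{ij}+O(I_*^{-3}).$$

*Proof.* The stationary solution satisfies
$$V_i=\tau_iI_i+\sigma Z_i+Y_i,\qquad Y_i(t)=\frac1{M_i}\sum_jJ_{ij}\int_0^\infty e^{-z/\tau_i}\mathscr A_j(V_j(t-z))\,dz.\tag{6}$$
Here $Y$ is bounded, and $Z$ is centered Gaussian with covariance $Q_{ij}\tau_i\tau_j/(\tau_i+\tau_j)$. Outside an event of probability $O(e^{-cI_*^2/\sigma^2})$, we have $\mathscr A_j'=O(I_*^{-3})$ on the segment joining $V_j$ to its mean. Therefore the standard deviations satisfy
$$\max_i\operatorname{sd}Y_i\le C\max_j\operatorname{sd}\mathscr A_j(V_j)\le CI_*^{-3}\Big(\sigma+\max_j\operatorname{sd}Y_j\Big).$$
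Thus $\operatorname{sd}Y_i=O(\sigma I_*^{-3})$, and Eq. (6) gives the claim. ∎

### 3.2 Critical Slowing Down

**Theorem 2.** *Let $(\nu_n)$ be a state near $\{\mu\}$. If all the eigenvalues of $\mathcal J$ have negative real part, then $\Sigma_n/\sigma_n^2$ tends to the solution $X$ of $\mathcal JX+X\mathcal J^T+Q=0$. Otherwise $s_n/\sigma_n\to\infty$, and the following hold.*

*(i) **Saddle-node type.** If $E_0=\mathbb Rv$, then $C_{ij}\to\operatorname{sign}(v_iv_j)$ whenever $v_iv_j\ne0$.*

*(ii) **Andronov-Hopf type.** If $E_0$ is spanned by $\operatorname{Re}z$ and $\operatorname{Im}z$, where $\mathcal Jz=\mathrm i\omega z$ and $\omega\neq0$, then $C_{ij}\to\cos(\arg z_i-\arg z_j)$ whenever $z_iz_j\ne0$.*

*(iii) **Branching-point type.** Suppose that the $\nu_n$ are invariant under permutations of a population $\alpha$ of size $N_\alpha\ge2$, and that $E_0$ consists of the zero-sum vectors supported on $\alpha$. Then $C_{ij}\to1/(1-N_\alpha)$ for distinct $i,j\in\alpha$, and $C_{ik}\to0$ for $i\in\alpha$, $k\notin\alpha$.*

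*Proof.* Theorem 1(b) applies with $\eta=0$, so $\operatorname{tr}\Gamma=1$. It suffices to identify all subsequential limits. In the stable case $\Gamma=\kappa X$, which forces $\kappa>0$ and gives the first assertion. Otherwise Eq. (4) holds.

In case (i), $\Gamma$ is a multiple of $vv^T$. In case (ii), $\Gamma=a\operatorname{Re}(zz^*)+\operatorname{Re}(a'zz^T)$ for some $a\in\mathbb R$ and $a'\in\mathbb C$. The linear flow multiplies $a'$ by $e^{2\mathrm i\omega t}$, so $a'=0$.

In case (iii), symmetry makes $\Gamma$ a multiple of the orthogonal projection onto $E_0$, whose entries on $\alpha$ are $\delta_{ij}-1/N_\alpha$. Hence the population average $\bar V_\alpha$ has variance $o(s_n^2)$. By symmetry $\operatorname{Cov}(V_i,V_k)=\operatorname{Cov}(\bar V_\alpha,V_k)$, so $C_{ik}^2\le\operatorname{Var}\bar V_\alpha/\operatorname{Var}V_i\to0$. ∎

These are the critical correlations of [1], now for the nonlinear network. The parameters may approach the bifurcation from any side, or lie exactly on it. No normal-form coefficient or transversality condition enters. Thus (i) includes cusp and Bogdanov-Takens points, and (ii) includes generalized Hopf points of every order.

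### 3.3 Global Bifurcations

Now let $K=\{\mu\}\cup\gamma$, where $\gamma$ is an orbit homoclinic to $\mu$. Its Gram matrix is
$$G=\int_{-\infty}^{\infty}(\gamma(t)-\mu)(\gamma(t)-\mu)^T\,dt.\tag{7}$$
The only invariant probability measure on $K$ is $\delta_\mu$, so Theorem 1(b) applies. A locally finite invariant measure on $\gamma$ is a multiple of $dt$. Hence the integral in Eq. (3) is a multiple of $G$.

#### 3.3.1 Hyperbolic-Saddle Homoclinic Bifurcations

**Theorem 3.** *If $\mu$ is hyperbolic, every state near $K$ satisfies $\Sigma_n/s_n^2\to G/\operatorname{tr}G$. Thus $C_{ij}\to G_{ij}/\sqrt{G_{ii}G_{jj}}$ whenever $G_{ii}G_{jj}>0$.*

*Proof.* The matrix $\mathcal J$ has an unstable eigenvalue and $E_0=\{0\}$. Eq. (4) gives $\Gamma=0$. ∎

Such states exist whenever periodic orbits of $f_n$ converge to $K$. It suffices to record enough periods with weak enough noise.

#### 3.3.2 Saddle-Node Homoclinic Bifurcations

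These bifurcations, also called saddle-nodes on an invariant circle, appear as the dashed orange curves in Fig. 2 of [1]. Let $f_\varepsilon$ be a smooth one-parameter family of networks satisfying the following conditions.

**(H1)** The field $f_0$ has a generic saddle-node $\mu$: zero is a simple eigenvalue of $\mathcal J$, and the other eigenvalues have negative real part. The right and left null vectors $v,w$ and the parameter are scaled so that
$$w\cdot v=1,\qquad\tfrac12\,w\cdot\nabla^2f_0(\mu)(v,v)=1,\qquad w\cdot\partial_\varepsilon f_\varepsilon(\mu)|_{\varepsilon=0}=-1.$$

**(H2)** The unique orbit $\gamma$ of $f_0$ that leaves $\mu$ returns to $\mu$ outside the strong stable manifold.

A stable resting state then exists for small $\varepsilon>0$. We use the standard center-manifold description of this bifurcation [14]. The circle $K$ is asymptotically stable for $f_0$. Near $\mu$ it consists of the two ends of $\gamma$, which lie on opposite sides of $\mu$ and within $O(|x-\mu|^2)$ of the line $\mu+\mathbb Rv$. Moreover $|\gamma(t)-\mu|=O(1/|t|)$, so $G$ is finite.

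Define $D=\frac12\sigma^2w^TQw$, $\ h=\max(|\varepsilon|^{1/2},D^{1/3})$, and
$$T=\frac1D\iint_{u<t}e^{-\frac1D\int_u^t(z^2-\varepsilon)dz}\,dt\,du=\sqrt{\frac\pi D}\int_0^\infty e^{(\varepsilon z-z^3/12)/D}\frac{dz}{\sqrt z}.\tag{8}$$
This is the mean passage time of the noisy scalar normal form [12, 13].

**Theorem 4.** *Assume (H1) and (H2), and let $\Sigma$ be the covariance of $\pi(\cdot\mid U)$, with $U$ as in (S). As $(\varepsilon,\sigma)\to(0,0)$ in any manner, with $\sigma>0$,*
$$\boxed{\ \Sigma=\frac GT+\frac D{2h}\,vv^T+o\!\left(\frac1T+\frac Dh\right).\ }\tag{9}$$
*Consequently, if $v_iv_j\neq0$ and $\vartheta=DT/(2h)$,*
$$C_{ij}=\frac{G_{ij}+\vartheta v_iv_j}{\sqrt{(G_{ii}+\vartheta v_i^2)(G_{jj}+\vartheta v_j^2)}}+o(1).\tag{10}$$
*Set*
$$\mathcal Z=\frac{4\max(\varepsilon,0)^{3/2}}{3D}-\frac13\log\frac1D-\frac23\log\log\frac1D.\tag{11}$$
*Then $\vartheta$ tends to $0$, to $2^{1/3}\pi e^{z}$ or to $\infty$, according as $\mathcal Z$ tends to $-\infty$, to $z\in\mathbb R$ or to $+\infty$.*

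The proof is in Sec. (S4). On the resting side, the second term of Eq. (9) is the prediction of the linear theory. At $\varepsilon=0$ the first term dominates, and the variance is of order $\sigma^{2/3}$. The squared size of a typical fluctuation is only of order $\sigma^{4/3}$.

**Corollary 1.** *In Theorem 4, consider a two-population network with $\mu$ homogeneous within each population. The correlations within each population tend to $1$. Between the populations,*
$$C_{EI}\to1\quad\Longleftrightarrow\quad\mathcal Z\to+\infty.$$
*If $\mathcal Z\to-\infty$, and in particular at $\varepsilon=0$, then $C_{EI}\to G_{EI}/\sqrt{G_{EE}G_{II}}\in(-1,1)$. Such networks exist.*

*Proof.* A permutation within a population preserves the unique outgoing orbit, so it acts on $\gamma$ as a time shift. The permutation has finite order, so the shift is zero. Thus $\gamma$ and $v$ are homogeneous within each population.

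The inhibitory row of $\mathcal Jv=0$, with $J_{IE}>0$ and $J_{II}\le0$, gives $v_Ev_I>0$. A nonconstant orbit contained in a line is monotone and cannot be homoclinic, so $G_{EI}^2<G_{EE}G_{II}$. The limits now follow from Eq. (10). An example is constructed in Sec. (S5). ∎

## 4 Discussion

### 4.1 The Range of Validity of the Linear Theory

The critical correlations of [1] remain correct when the measured activity is confined near the equilibrium. When the attractor contains a returning orbit, the excursions compete with the local fluctuations.

Sending $\sigma\to0$ before $\varepsilon\to0^+$ gives $\mathcal Z\to+\infty$ and recovers [1]. The excursions take over at $\varepsilon\sim(\frac D4\log\frac1D)^{2/3}$. This lies outside the usual critical window $|\varepsilon|=O(D^{2/3})$, at a point where escapes from rest are still rare.

The temporal signature of critical slowing down changes at the same threshold. Let $v_i\ne0$. By Eq. (5), if $\vartheta\to\infty$ the autocorrelation of $V_i$ tends to $1$ at every fixed lag. If $\vartheta\to0$ it tends to the normalized autocorrelation of $\gamma_i-\mu_i$, which vanishes at large lags.

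### 4.2 Future Directions

We have kept $N$ fixed and assumed $Q$ positive definite, so the perfectly correlated noise also considered in [1] is excluded. Theorem 2 gives no convergence rates. It also does not determine the correlation between two neurons on which $E_0$ vanishes. When several kinds of critical modes coexist, as at zero-Hopf points, Eq. (4) constrains $\Gamma$ but leaves their relative weights open.

---

# Supplementary Materials

Sec. (S1) collects the properties of states. Secs. (S2), (S3) and (S4) prove Theorem 1, Lemma 1 and Theorem 4, and Sec. (S5) gives the example. The letters $c,C$ denote positive constants that may change. *Exponentially small* means $O(e^{-c/\sigma^2})$.

## S1 Approximate Stationarity

Every state near $K$ has the following properties.

- **(P1)** $\int_{\operatorname{dist}(x,K)>r}(1+|x|^2)\,d\nu_n$ is exponentially small for each $r>0$.
- **(P2)** $\int L_n\varphi\,d\nu_n\to0$ for $\varphi\in C_c^\infty$.
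- **(P3)** If $m_n\to\mu$, then $\int L_n\varphi\,d\nu_n=o(s_n^2+\sigma_n^2)$ when $\varphi$ is an entry of $(x-m_n)(x-m_n)^T$, or a fixed function in $C_c^\infty(\mathbb R^N\setminus\{\mu\})$.

*Recordings.* Property (P1) is immediate. Dynkin's formula gives
$$\int L_n\varphi\,d\nu_n=\frac{\mathbb E[\varphi(V(t_n))-\varphi(V(0))]}{\mathbb Et_n}.$$
Since $s_n\le\operatorname{diam}U_n$, Eq. (2) implies $\mathbb Et_n\to\infty$, which gives (P2). The functions in (P3) satisfy $|\varphi|\le C|x-m_n|^2\le C(\operatorname{diam}U_n)^2$ on $U_n$, so Eq. (2) gives (P3).

*Stationary states.* We use a level-set argument in the manner of [10]. Suppose first that $U$ is bounded. By the converse Lyapunov theorem [15], the basin carries a smooth proper function $H\ge0$ that vanishes exactly on $K$ and satisfies $f\cdot\nabla H<0$ elsewhere.

Take $a>0$ small and $b$ large, so that $\{H\le3a\}\subset U\subset\{H\le b\}$. Let $\omega\geq0$ be smooth, supported in $[a,b+1]$, equal to $1$ on $[2a,b]$, and nonincreasing beyond $b$. Define $\phi$ by $\phi'(t)=\omega(t)e^{\theta t/\sigma_n^2}$. Then $\phi(H)$ extends to a smooth function that is constant outside a compact set. With $q=\frac12\nabla H^TQ\nabla H$,
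$$L_n\phi(H)=e^{\theta H/\sigma_n^2}\left[\omega(H)(L_nH+\theta q)+\sigma_n^2\,\omega'(H)\,q\right].$$
For small fixed $\theta>0$ and large $n$, we have $L_nH+\theta q\le-c$ on $\{a\le H\le b+1\}$. Also, $\omega'$ is positive only in $[a,2a]$. Integrating against $\pi_n$ gives
$$\pi_n(3a\le H\le b)\le Ce^{-\theta a/\sigma_n^2}\,\pi_n(U).$$
Since $a$ is arbitrarily small, (P1) follows.

Let $\chi\in C_c^\infty(U)$ equal $1$ near $K$. Then $\int L_n(\chi\varphi)\,d\nu_n=0$, and removing $\chi$ causes an exponentially small error. This proves (P2) and (P3).

If $U=\mathbb R^N$, apply the estimate to a large ball. Outside it, use $|V|\le C+\sigma_n|Z|$, which follows from Eq. (6). In this case the integrals in (P2) and (P3) vanish.

## S2 Decomposition of the Covariance

By (P1), along a subsequence $\nu_n$ converges with its second moments to a probability measure $\nu_\infty$ on $K$. By (P2), $\int f\cdot\nabla\varphi\,d\nu_\infty=0$ for $\varphi\in C_c^\infty$. Applying this to $\varphi\circ\Phi_t$ shows that $\nu_\infty$ is invariant. If it is not a point mass, (a) holds. Otherwise $\nu_\infty=\delta_\mu$ for an equilibrium $\mu$, and $s_n\to0$.

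In that case (P3) gives
$$\operatorname{Cov}(f_n(V),V)+\operatorname{Cov}(V,f_n(V))+\sigma_n^2Q=o(s_n^2+\sigma_n^2).\tag{S1}$$
The $f_n$ are uniformly Lipschitz, so taking traces yields $\sigma_n\le Cs_n$.

By Chebyshev's inequality, the measures $\eta_n=\nu_n/s_n^2$ have bounded mass outside each ball around $\mu$. Pass to a subsequence along which $\sigma_n^2/s_n^2$ and $\Sigma_n/s_n^2$ converge, and $\eta_n\to\eta$ vaguely on $\mathbb R^N\setminus\{\mu\}$. By (P1), $\eta$ is carried by $K$ and no second moment escapes to infinity. Fatou's lemma gives $\int|x-\mu|^2d\eta\le1$.

By (P3), $\int f\cdot\nabla\varphi\,d\eta=0$ for $\varphi\in C_c^\infty(\mathbb R^N\setminus\{\mu\})$. The flow preserves this class of functions, so $\eta$ is invariant. Now let $\varphi$ be $(x-\mu)(x-\mu)^T$, cut off smoothly within distance $r$ of $\mu$. Then $|f\cdot\nabla\varphi|\le C|x-\mu|^2$ on $K$, uniformly in $r$. Dominated convergence gives
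$$\int\left[f(x)(x-\mu)^T+(x-\mu)f(x)^T\right]d\eta=0.\tag{S2}$$

The limit in Eq. (3) holds with the positive semidefinite matrix
$$\Gamma=\lim_{r\to0}\lim_{n\to\infty}\int_{|x-\mu|<r}(x-m_n)(x-m_n)^T\,d\eta_n,$$
where $r$ avoids the countably many spheres charged by $\eta$.

More generally, let $g_n\to g$ in $C^1_{\rm loc}$, with the $g_n$ uniformly Lipschitz. On $|x-\mu|<r$, the difference $g_n(x)-g_n(m_n)$ equals $\nabla g(\mu)(x-m_n)$ up to an arbitrarily small multiple of $|x-m_n|$, provided that $r$ is small and $n$ is large. Splitting the integral at radius $r$ gives
$$\frac{\operatorname{Cov}(g_n(V),V)}{s_n^2}=\int(g_n(x)-g_n(m_n))(x-m_n)^Td\eta_n\to\nabla g(\mu)\,\Gamma+\int(g(x)-g(\mu))(x-\mu)^Td\eta.\tag{S3}$$
Taking $g_n=f_n$ and using Eqs. (S1) and (S2), we obtain the Lyapunov equation in (3).

Suppose that $\ell^*\mathcal J=\lambda\ell^*$, with $\ell\ne0$ and $\operatorname{Re}\lambda\ge0$. Then
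$$2(\operatorname{Re}\lambda)\,\ell^*\Gamma\ell+\kappa\,\ell^*Q\ell=0,$$
so $\kappa=0$. Consequently $e^{t\mathcal J}\Gamma e^{t\mathcal J^T}$ is constant, and $e^{t\mathcal J}\Gamma^{1/2}$ is bounded for $t\in\mathbb R$. By the Jordan form, the vectors with bounded two-sided orbit are exactly those of $E_0$. This proves Eq. (4).

Finally, let $\Phi^n_t$ be the flow of $f_n$. Gronwall's inequality gives $\|V(t)-\Phi_t^n(V(0))\|_{L^2}\le C_t\sigma_n$, which is $o(s_n)$ if $\kappa=0$. Eq. (S3) with $g_n=\Phi_t^n$ gives Eq. (5). ∎

## S3 Recordings Stopped at the Exit from a Ball

Put $X=(V-x_n)/r_n$. Its drift tends to $\mathcal JX$ uniformly on the unit ball, and its noise vanishes. Since $X(0)=0$, it tends to zero in probability on bounded time intervals.

Let $\xi_n$ be its expected occupation measure up to $t_n$, without normalization, and let $a_n=(m_n-x_n)/r_n$. Eq. (2) says that $\int|x-a_n|^2d\xi_n\to\infty$. Suppose instead that this integral is bounded along a subsequence. Every neighborhood of $0$ has diverging $\xi_n$-mass, so $a_n\to0$.

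Along a further subsequence, $\xi_n$ converges vaguely away from $0$ to a measure $\xi$ for which $S=\int xx^Td\xi$ is finite. Also, $X(t_n)$ converges in law to a random unit vector $X_*$. Dynkin's formula gives
$$\int\mathcal Jx\cdot\nabla\varphi\,d\xi=\mathbb E\varphi(X_*)$$
for smooth $\varphi$ vanishing near $0$. The cutoff used for Eq. (S2) extends this identity to $\varphi=xx^T$. Hence $\mathcal JS+S\mathcal J^T=\mathbb EX_*X_*^T$, and for every $t>0$
$$\mathbb E\int_0^t|e^{-z\mathcal J}X_*|^2dz=\operatorname{tr}\left(S-e^{-t\mathcal J}Se^{-t\mathcal J^T}\right)\le\operatorname{tr}S.$$
But $-\mathcal J$ has no eigenvalue with negative real part, so no nonzero solution of $\dot x=-\mathcal Jx$ is square integrable on $[0,\infty)$. This contradiction proves Lemma 1. ∎

## S4 The Saddle-Node Homoclinic Bifurcation

It suffices to prove Eq. (9) along some subsequence of an arbitrary sequence $(\varepsilon,\sigma)\to(0,0)$. We omit the index, write $\nu=\pi(\cdot\mid U)$, and put $\mu=0$. By Theorem 1 we may assume that
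$$\eta=a_1\,dt\ \text{ on }\gamma,\qquad\Gamma=a_0vv^T.$$
We will show that
$$\frac1{Ts^2}\to a_1,\qquad\frac D{2hs^2}\to a_0.\tag{S4}$$
This gives Eq. (9) with error $o(s^2)$, and taking traces gives $s^2\asymp1/T+D/h$.

A quantity is called *negligible* if it is $O(\sigma^k)$ for every $k$. Negligible quantities are $o(s^2)$, because $\sigma\le Cs$. We often use $|\varepsilon|\le h^2$ and $D\le h^3$.

### S4.1 The Stable Directions

Write $x=uv+y$, with $u=w\cdot x$. Choose an inner product such that $\langle y,\mathcal Jy\rangle\le-2c\|y\|^2$ when $w\cdot y=0$. Put $\psi=\|y\|-C_1u^2$. For $C_1$ large and $R$ small, the ball $|x|\le R$ lies in $U$, and $\psi<0$ on its intersection with $\gamma$.

Let $0\le\chi\le1$ be smooth, supported in this ball, and equal to $1$ for $|x|\le R/2$. A point of the ball is *good* if $\psi\le h^{4/3}$. We claim that the other points of the ball have negligible probability.

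In the part of the ball where $\psi\ge h^{4/3}/2$,
$$L\psi\le-2c\|y\|+C(1+C_1|u|)(|x|^2+|\varepsilon|)+C\sigma^2\left(C_1+\|y\|^{-1}\right).$$
There $|x|^2\le C(C_1^{-1}+R)\|y\|$, $\ |\varepsilon|=o(\|y\|)$, and $\sigma^2=o(\|y\|^2)$. Choosing first $C_1$ large and then $R$ small, we obtain $L\psi\le-c\|y\|$.

Let $\zeta=(\psi-h^{4/3}/2)_+\le\|y\|$. For $k\ge3$,
$$L\zeta^k\le-ck\zeta^k+Ck^2\sigma^2\zeta^{k-2}\le-c\zeta^k+C_k\sigma^k.$$
The compact set $\{R/2\le|x|\le R,\ \psi\ge0\}$ misses $K$, so its probability is exponentially small. The identity $\int L(\chi\zeta^k)\,d\nu=0$ therefore gives $\int\chi\zeta^kd\nu\le C_k\sigma^k$. Since $\sigma/h^{4/3}\le C\sigma^{1/9}$, Markov's inequality proves the claim.

At good points, Taylor's formula and (H1) give
$$|w\cdot f_\varepsilon(x)-(u^2-\varepsilon)|\le C\left(|u|^3+|u|h^{4/3}+h^{8/3}\right).\tag{S5}$$

### S4.2 An Equation for the Marginal Density

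Fix a small $r>0$ such that $|u|>r$ on $K\cap\{R/2\le|x|\le R\}$. Let $\rho$ be the smooth density of $u$ under the measure $\chi\nu$. Define the outgoing flux by $F=-\int_{u>0}L\chi\,d\nu$. Along the outgoing end of $\gamma$, the function $\chi$ passes from $1$ to $0$. Hence
$$\frac F{s^2}\to-\int_{u>0}f_0\cdot\nabla\chi\,d\eta=a_1.\tag{S6}$$

For $0<r'\le r/2$, let $\mathcal V(r')$ be the variance of the normalized restriction of $\rho$ to $(-r',r')$. For fixed $r'$, the mean of this restriction differs from $w\cdot m$ by $O(s^2)$. The definition of $\Gamma$ and (P1) therefore give
$$a_0=\lim_{r'\to0}\lim\frac{\mathcal V(r')}{s^2}.\tag{S7}$$

For $q\in C_c^\infty(-r,r)$, apply stationarity to $\chi(x)\int_{-r}^uq$. The set $\{|u|\le r\}\cap\operatorname{supp}\nabla\chi$ misses $K$, so
$$\int\chi\left[(w\cdot f_\varepsilon)\,q(u)+Dq'(u)\right]d\nu=F\int q\,du+O(e^{-c/\sigma^2})\|q\|_\infty.$$
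Replace $w\cdot f_\varepsilon$ by $u^2-\varepsilon$ at the points that are not good. Let $b(u)$ be the conditional mean of the resulting function given $u$, under $\chi\nu$. Then
$$D\rho'=b\rho-F+\mathcal E\quad\text{on }(-r,r),\qquad\|\mathcal E\|_{L^1}\text{ negligible}.\tag{S8}$$
In particular $\sup\rho\le C/D$. The function $b$ inherits the bound (S5). Thus, for $r$ small,
$$b=u^2-\varepsilon+O(h^{7/3})\ \text{ for }u=O(h),\qquad b\ge u^2/2\ \text{ for }2h\le|u|\le r.\tag{S9}$$

Let $B'=b/D$. Solving Eq. (S8) gives, for $u,z\in[-r,r]$,
$$\rho(u)=\rho(z)e^{B(u)-B(z)}+\frac1D\int_u^z(F-\mathcal E(t))\,e^{B(u)-B(t)}\,dt.\tag{S10}$$
If $z=r$ and $|u|\le r/2$, the first term is exponentially small by Eq. (S9).

Put $\Delta=h^3/D$. When $\varepsilon=h^2$ and $\Delta\to\infty$, Laplace's method in Eq. (8) gives
$$T\sim\frac\pi h\,e^{4\Delta/3}.\tag{S11}$$
After passing to a subsequence, one of the next three cases holds.

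### S4.3 The Case $\varepsilon\le CD^{2/3}$

If $\varepsilon\le-D^{2/3}$, then $b\ge(u^2+h^2)/4$. Otherwise $h^3\le CD$, and this inequality fails by at most $Ch^2$, and only on $[-2h,2h]$. Since $\int_u^tz^2dz\ge(t-u)u^2/4$, in both situations
$$B(t)-B(u)\ge c(t-u)(u^2+h^2)/D-C\qquad(t\ge u).$$
By Eq. (S10), $\rho=Fk$ on $[-r/2,r/2]$ up to a negligible error, where
$$k(u)=\frac1D\int_u^re^{B(u)-B(t)}dt\le\frac C{u^2+h^2}.$$

We may assume that $\varepsilon/h^2\to\varepsilon_0$ and $D/h^3\to d$. Substitute $u=h\xi$ and $t=u+Dz/h^2$. By Eq. (S9) and dominated convergence, both $h\int_{-r/2}^{r/2}k\,du$ and $hT$ tend to
$$\int_{\mathbb R}\int_0^\infty\exp\left(-\int_0^z\left[(\xi+d\,z')^2-\varepsilon_0\right]dz'\right)dz\,d\xi\in(0,\infty).$$
The mass of $\rho$ on $[-r/2,r/2]$ tends to $1$. Hence $FT\to1$ and $F\asymp h$.

Moreover $\mathcal V(r')\le CFr'+o(s^2)$, so $a_0=0$. Finally, $D/h\le h^2=o(F)$, and $F=O(s^2)$ by Eq. (S6). This proves Eq. (S4).

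### S4.4 The Case $\varepsilon=h^2$, $\Delta\to\infty$, $h^{10/3}/D\to0$

Let $P(u)=(u+h)^2(2h-u)/3$, so that $P'=h^2-u^2$. By Eq. (S9),
$$B(-h)-B(u)=P(u)/D+o(1)\qquad(|u|\le2h).$$
For $u<-2h$, the left side is at least $P(u)/(2D)-o(1)$.

On $[-r/2,r/2]$, use Eq. (S10) with $z=-h$ when $u\le h$, and with $z=r$ when $u>h$. In each case the exponent inside the integral is at most $o(1)$. When $|u|\ge2h$, it is at most $o(1)-cu^2|t-u|/D$. For negative $u$, this follows because the average of $z^2-h^2$ over $[u,t]$ is at least $u^2/3$ whenever $u\le-2h$ and $u<t\le-h$.

Therefore $\rho=\rho_0+\rho_1$, where
$$\rho_0(u)=\rho(-h)\,e^{B(u)-B(-h)}\,\mathbf 1_{u\le h}$$
and, up to a negligible error,
$$|\rho_1(u)|\le C|F|\left(\frac hD\,\mathbf 1_{|u|\le2h}+\frac1{u^2}\,\mathbf 1_{|u|>2h}\right).\tag{S12}$$

We have $P(u)\ge h(u+h)^2/3$ for $u\le h$. By dominated convergence, $\rho_0$ has mass $p\sim\rho(-h)\sqrt{\pi D/h}$. For the same reason, under $\rho_0/p$ the variable $(u+h)\sqrt{2h/D}$ converges to a standard Gaussian, together with its first two moments.

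Next use Eq. (S10) with $u=-h$ and $z=r$. The exponential in the integral is at most $2e^{4\Delta/3}$. By Laplace's method at $t=h$, its integral is asymptotic to $\sqrt{\pi D/h}\,e^{4\Delta/3}$. Thus, up to a negligible error,
$$F=(1+o(1))\,p\,\frac h\pi\,e^{-4\Delta/3}.$$
Eq. (S12) now gives $\int|\rho_1|\le Cp\Delta e^{-4\Delta/3}+o(1)$. Since the total mass tends to $1$, we get $p\to1$ and $\int|\rho_1|\to0$. Eqs. (S6) and (S11) give the first limit in Eq. (S4).

Finally, $h^4/D\to0$, so
$$\int_{|u|<r'}(u+h)^2|\rho_1|\,du\le C|F|\left(\frac{h^4}D+r'\right)+o(s^2)\le(Cr'+o(1))\,s^2.$$
By the Cauchy–Schwarz inequality, $\rho_1$ contributes $o(s)$ to the mean of $u+h$. Hence
$$\mathcal V(r')=(1+o(1))\frac D{2h}+O(r's^2)+o(s^2).$$
Eq. (S7) gives the second limit in Eq. (S4).

### S4.5 The Case $\varepsilon=h^2$, $h^{10/3}\ge cD$

Here $\Delta\ge cD^{-1/10}$, so $e^{-c\Delta}$ and $1/T$ are negligible.

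*The flux.* Let $M_*$ be the maximum of $e^{B(-h)-B(t)}$ on $[-h,r]$. Evaluating at $t=h$ gives $M_*\ge e^\Delta$. Since $|B'|\le C/D$, the integral of this function is at least $cDM_*$. Eq. (S10) with $u=-h$ and $z=r$ yields
$$|F|\le\frac CD\left(M_*^{-1}+\|\mathcal E\|_{L^1}\right).$$
Thus $F$ is negligible and $a_1=0$. This is the first limit in Eq. (S4).

*The mass away from the equilibria.* Fix a small $\theta>0$. At distance at least $\theta h/2$ from both $h$ and $-h$, the function $b$ has the sign of $u^2-h^2$ and satisfies $|b|\ge c\theta h^2$. Apply Eq. (S10) on the intervals
$$[-r/2,\,-h-\theta h],\qquad[-h+\theta h,\ h-\theta h],\qquad[h+\theta h,\ r/2],$$
with $z=-h-\theta h/2$, $\ z=-h+\theta h/2$ and $z=r$ respectively. In each case $B(u)\le B(t)$ inside the integral, and $B(u)-B(z)\le-c\theta^2\Delta$. So $\rho$ is negligible on all three intervals.

*The mass near the saddle.* The field $f_\varepsilon$ has a saddle $x_+=hv+O(h^2)$, with unstable eigenvalue $2h(1+o(1))$. Let $\tilde u,\tilde y$ be the spectral coordinates of $x-x_+$ that continue $u,y$, and put $\Psi=\tilde u^2-h\|\tilde y\|^2$. For a small fixed $\theta_0>0$,
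$$L\Psi\ge ch|x-x_+|^2-C|x-x_+|^3+(2-o(1))D\ge D\qquad(|x-x_+|\le\theta_0h).$$
Good points of this ball satisfy $|x-x_+|=|v|\,|u-h|+o(h)$. For $\theta$ much smaller than $\theta_0$, the previous step shows that the annulus $\theta_0h/2\le|x-x_+|\le\theta_0h$ has negligible probability.

Cut off $\Psi$ across this annulus. The generator applied to the resulting function is bounded, so stationarity shows that the inner ball also has negligible probability. This ball contains all good points with $|u-h|\le\theta h$.

*The variance near the resting state.* Let $\nu'$ be $\nu$ conditioned on $\{|x|<R,\ |u|<r'\}$, and let $m'$ be its mean. Its total variance is $O(s^2)$. We have shown that, for each small $\theta$, it gives negligible mass to $\{|x+hv|>C\theta h\}$. Consequently
$$m'=-hv+o(h),\qquad\int|x-m'|^3d\nu'=o(hs^2).$$
A fixed cutoff also shows that $\int L\varphi\,d\nu'$ is negligible for quadratic $\varphi$ with bounded coefficients.

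By (H1), $\nabla f_\varepsilon(m')$ has an eigenvalue $\lambda'=-2h(1+o(1))$, with a left eigenvector $w'\to w$. Taking $\varphi=(w'\cdot(x-m'))^2$ and expanding $f_\varepsilon$ at $m'$, we get
$$2\lambda'\operatorname{Var}_{\nu'}(w'\cdot x)+2D(1+o(1))=o(hs^2).$$
Therefore $\mathcal V(r')=(1+o(1))D/(2h)+o(s^2)$. This completes the proof of Eq. (S4), and hence of Eqs. (9) and (10).

### S4.6 The Threshold

If $\varepsilon\le CD^{2/3}$, then $\mathcal Z\to-\infty$ and $\vartheta\asymp D/h^2\to0$. If $\varepsilon=h^2$ and $\Delta\to\infty$, Eq. (S11) gives
$$\log\vartheta=\tfrac43\Delta-\tfrac23\log\Delta-\tfrac13\log\tfrac1D+\log\tfrac\pi2+o(1).$$
When $\mathcal Z\to z$, we have $\Delta\sim\frac14\log\frac1D$, so $\vartheta\to\frac\pi2\,4^{2/3}e^z=2^{1/3}\pi e^z$. The two other limits follow because $\frac43\Delta-\frac23\log\Delta$ is increasing for $\Delta\ge1$. This proves Theorem 4. ∎

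## S5 A Two-Population Example

Take $N_E\ge2$, $J_{II}=0$, $\tau_E=1$ and $\tau_I=1/\delta$. With suitable weights, the homogeneous solutions obey
$$\dot x=g(x)-\beta\mathscr A_I(y),\qquad\dot y=\delta(\mathscr A_E(x)-y),\qquad g(x)=-x+a\mathscr A_E(x)+I_E,$$
where $a,\beta,\delta>0$ are free. The eigenvalues transverse to this plane are negative, since $J_{EE}>0$ and $J_{II}=0$.

Choose $a$ and $I_E$ so that $g$ has a double zero $x_0$, with $g''(x_0)>0$, and a simple zero $x_1>x_0$. Take $\beta>\max_{[x_0,x_1]}g$. Choose $y_0>\mathscr A_E(x_0)$ close enough to $\mathscr A_E(x_0)$ that
$$\int_{x_0}^{x_1}\frac{\mathscr A_E(x)-y_0}{\beta-g(x)}\,dx>0.\tag{S13}$$

First replace $\mathscr A_I$ by $\mathbf 1_{y>y_0}$. Then $(x_0,\mathscr A_E(x_0))$ is a saddle-node, unfolded generically by $I_E$. Along its outgoing orbit, $x$ increases and $y\le\mathscr A_E(x)$ until $y=y_0$. For small $\delta$, this crossing is transversal and occurs with $x$ arbitrarily close to $x_1$.

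Measure time from the crossing. Now $x$ decreases at speed $\beta-g(x)$, and
$$e^{\delta t}(y(t)-y_0)=\delta\int_0^te^{\delta z}\left(\mathscr A_E(x(z))-y_0\right)dz.$$
The integrand changes sign once, from positive to negative. By Eq. (S13), for small $\delta$ we have $y>y_0$ until $x$ has passed below $x_0$. Afterwards $y$ crosses $y_0$ downward, transversally, and stays below it. The orbit then converges to the saddle-node from the side $x<x_0$, which is the interior of its node sector.

Fix such a $\delta$, and take the smooth $\mathscr A_I$ with $\nu_I^{\max}=1$, $V_I^T=y_0$ and $\Lambda_I\to\infty$. It is bounded, and away from $y_0$ it converges to the step function with all its derivatives. Hence the generic saddle-node persists at a nearby value of $I_E$.

By transversality, the outgoing orbit spends a time $O(\zeta)$ in the strip $|y-y_0|<\zeta$. It therefore converges on bounded time intervals to the orbit above. For large $\Lambda_I$ it again enters the interior of the node sector, so (H1) and (H2) hold. ∎
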